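# A Dichotomy for #SAT on Incidence Graphs with Finitely Many Forbidden Induced Subgraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We classify #SAT on every class of CNF formulas that is defined by forbidding finitely many induced subgraphs in the incidence graph. If some forbidden graph is a forest whose components have at most three leaves each, then #SAT can be solved in time $n^{\mathcal{O}(\log^5 n)}$, where $n$ is the number of variables and clauses. Otherwise it is #P-hard. We also classify the classes whose forbidden subgraphs distinguish variables from clauses. Both results rest on an algorithm with the same running time for incidence graphs that exclude a fixed theta graph, with any number of paths of any length, as an induced minor.

## 1 Introduction

The problem #SAT asks for the number of satisfying assignments of a formula in conjunctive normal form (CNF). It is #P-complete, and much work has gone into finding structural restrictions that make it easier. Such restrictions are commonly stated in terms of the *incidence graph*, which joins each clause to the variables it contains. Samer and Szeider [19] gave an explicit fixed-parameter algorithm for the parameter incidence treewidth. Polynomial-time algorithms were later found for incidence graphs of bounded clique-width [20] and for $\beta$-acyclic formulas, whose incidence graphs have no induced cycle of length six or more [2]. Each of these is a sufficient condition. The question behind them is which restrictions on the incidence graph help and which do not.

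In this paper we answer this question for every restriction given by a finite list of forbidden induced subgraphs, up to the difference between polynomial and quasi-polynomial time. Call a forest a *tripod forest* if each component has at most three leaves. If the list contains a tripod forest, then #SAT and Max-SAT can be solved in time $n^{\mathcal{O}(\log^5 n)}$. If it does not, then #SAT is #P-hard and SAT is NP-complete (Corollary 2). Theorem 2 gives the classification for #SAT when the forbidden graphs may also specify which vertices are variables and which are clauses.

The substance of the classification is the algorithm, and it applies more widely. The *theta graph* $\Theta_{k,t}$ consists of two vertices joined by $k$ paths with $t$ inner vertices each. For all fixed $k$ and $t$, we solve #SAT in time $n^{\mathcal{O}(\log^5 n)}$ when the incidence graph has no induced minor $\Theta_{k,t}$ (Theorem 1). The case $k=t=2$ is that of $\beta$-acyclic formulas, and the case $k=2$ covers every fixed bound on the length of induced cycles. Theta graphs cannot be replaced by arbitrary planar graphs unless NP has quasi-polynomial algorithms (Theorem 3). We do not obtain polynomial time. Nor does the result subsume bounded treewidth, since theta graphs have treewidth two.

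The closest earlier classification is due to Dabrowski, Lozin, Milanič, Munaro, Paulusma, and Zamaraev [5]. It concerns finitely defined classes that are also closed under an operation called self-intersection. There the tractable classes have bounded clique-width, so [20] applies. Without the closure assumption this route is not available. For example, bipartite permutation graphs exclude a tripod and have unbounded clique-width [1]. The NP-completeness statement in our classification goes back to Lozin and Purcell [16], and our #P-hardness proof is a standard interpolation.

The algorithm builds on work on the maximum weight independent set problem. Quasi-polynomial algorithms for that problem are known for graphs without long induced paths [9, 17], long induced cycles [11], or large induced tripods [10]. From [9, 17] we take the idea of branching on a vertex whose neighborhood meets many short paths, and from [17] the potential function of Lemma 2. The sampling argument of Lemma 4 follows Korhonen and Lokshtanov [15], and Lemma 6 is a layering argument of the kind used in [4]. The main new steps are Lemmas 5 and 7. They show how to destroy *all* paths between two regions while only ever counting short ones, and how to turn this into a balanced split. The extended strip decompositions and matching computations of [10] are not needed.

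The method also gives a result for independent sets. Dallard, Milanič, and Štorgel [6] asked whether that problem is tractable whenever a planar graph is excluded as an induced minor; see also [8]. They settled the case $\Theta_{k,1}=K_{2,k}$, and [11] gives quasi-polynomial time for $\Theta_{2,t}$. We obtain quasi-polynomial time for every fixed theta graph, including for the counting version (Corollary 1).

## 2 Preliminaries

### 2.1 Graphs and Induced Minors

For a graph $G$ and $X\subseteq V(G)$, we write $G[X]$ for the subgraph induced by $X$. The set $X$ is *connected* if it is nonempty and $G[X]$ is connected. Two sets *touch* if they intersect or are joined by an edge. The closed neighborhood of a vertex $v$ is $N[v]$.

Let $J$ be an induced subgraph of $G$ and $T\subseteq V(J)$. We write $N_J^r[T]$ for the set of vertices at distance at most $r$ from $T$, with distances measured in $J$. A *ball of radius $r$* in $J$ is a set $N_J^r[v]$ for a single vertex $v$. An *$A$–$B$ path* has one end in $A$, the other in $B$, and no inner vertex in $A\cup B$.

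A *model* of a graph $H$ in $G$ is a family of disjoint connected sets $Q_u$, $u\in V(H)$, such that for $u\neq v$ the sets $Q_u$ and $Q_v$ touch if and only if $uv\in E(H)$. If a model exists, then $H$ is an *induced minor* of $G$.

For $k\geq 2$ and $t\geq 1$, the graph $\Theta_{k,t}$ consists of two nonadjacent *poles* joined by $k$ internally disjoint paths, each with $t$ inner vertices.

Let $A$ and $B$ be connected sets that do not touch. An *$A$–$B$ bridge* is the vertex set of an induced path $p_1\cdots p_m$ outside $A\cup B$ such that $p_1$ is its only vertex with a neighbor in $A$, and $p_m$ is its only vertex with a neighbor in $B$. The inner vertices of a shortest $A$–$B$ path form a bridge. By cutting bridges into $t$ subpaths each, we obtain the following fact.

> (B) If there are $k$ pairwise non-touching $A$–$B$ bridges with at least $t$ vertices each, then $\Theta_{k,t}$ is an induced minor of $G$.

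### 2.2 Formulas and #SAT

A CNF formula $F$ is a finite set of clauses, and a clause is a finite set of literals. The *incidence graph* $G^*(F)$ has the variables and clauses of $F$ as vertices, and $x$ is adjacent to $C$ if $x\in C$ or $\neg x\in C$. We write $\#(F)$ for the number of satisfying assignments. *Max-SAT* asks for the largest number of clauses that can be satisfied simultaneously.

Let $X$ be a set of vertices of $G^*(F)$. For an assignment $\tau$ to the variables in $X$, let $u_X(\tau)$ be the number of clauses in $X$ that contain no literal made true by $\tau$. Literals over variables outside $X$ are ignored. We define the polynomial

$$P(X)=\sum_{\tau} z^{\,u_X(\tau)} .$$

If $X$ is the whole vertex set, then the constant term of $P(X)$ is $\#(F)$, and the lowest power of $z$ that occurs gives the solution to Max-SAT. Removing from $X$ a clause with two complementary literals does not change this polynomial. We always remove such clauses first, keeping their variables.

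### 2.3 Forbidden Patterns

A *pattern* is a bipartite graph whose vertices are labeled "variable" or "clause", with adjacent vertices labeled differently. A formula *avoids* a set $\mathcal{H}$ of patterns if its incidence graph contains no label-preserving induced copy of a member of $\mathcal{H}$.

The *tripod* $S_t$ is the tree with a center of degree three and three legs of $t$ further vertices each. A *tripod forest* is a forest in which each component has at most three leaves. A pattern that is a tripod forest is *variable-centered* if all its vertices of degree three are variables, and *clause-centered* if they are all clauses. A disjoint union of paths is both.

## 3 The Quasi-Polynomial Algorithm

Throughout this section, $G$ is an induced subgraph of $G^*(F)$ with at most $n$ vertices, where $n\geq 2$. None of its clauses contains complementary literals.

**Lemma 1** *Let $X\subseteq V(G)$.*

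(a) *$P(X)$ is the product of the polynomials $P(K)$ over the vertex sets $K$ of the components of $G[X]$.*

(b) *For each $v\in X$ we can find in polynomial time sets $D_0,D_1\subseteq X$ and $\gamma\in\{1,z-1\}$ such that $P(X)=P(X\setminus D_0)+\gamma\,P(X\setminus D_1)$ and*

$$v\in D_0\cap D_1,\qquad N[v]\cap X\subseteq D_0\cup D_1. \tag{1}$$

*Proof.* (a) An assignment is chosen independently on each component, and $u_X$ is additive over components.

(b) If $v$ is a variable, let $D_b$ consist of $v$ and the clauses in $X$ that are satisfied by setting $v=b$. The identity holds with $\gamma=1$. Each clause adjacent to $v$ is satisfied by one of the two values, which gives (1).

If $v$ is a clause, let $\alpha$ be the unique assignment to its variables in $X$ that makes none of its literals true. The clause contributes the factor $z=1+(z-1)$ to assignments that extend $\alpha$, and the factor $1$ to all others. Put $D_0=\{v\}$. Let $D_1$ consist of $N[v]\cap X$ and the clauses in $X$ satisfied by $\alpha$. Then the identity holds with $\gamma=z-1$, and (1) is clear. □

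A *branching tree* for $X$ is a binary tree whose nodes are labeled by sets. The root is labeled $X$. At an inner node labeled $Y$, a vertex $v\in Y$ is chosen, and the children are labeled $Y\setminus D_0$ and $Y\setminus D_1$ as in Lemma 1. By (1), the depth is at most $n$. The polynomials at the leaves determine $P(X)$.

We say that $X$ can be *reduced at cost $p$* to sets with a certain property if we can construct a branching tree for $X$ with at most $n^p$ leaves, all of which have the property, in time $n^{\mathcal{O}(\log n)}$ per node. If we apply a second reduction at each leaf, the costs add.

All our reductions come from the next lemma. Let $I$ be a nonempty index set of size at most $n^2$. For each $i\in I$, let $\mathcal{P}_i$ be an explicitly given family of nonempty vertex sets of size at most $\ell=\mathcal{O}(\log n)$. Write $\mathcal{P}_i(Y)$ for its members contained in $Y$. A *sample from $Y$* is obtained by choosing $i\in I$ uniformly and then choosing a member of $\mathcal{P}_i(Y)$ uniformly. If $\mathcal{P}_i(Y)$ has no members, the sample is the empty set, which touches nothing. Let $c(Y)$ be the probability that two independent samples from $Y$ touch.

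**Lemma 2** *Let $\eta>0$ be a constant. Every set $X$ can be reduced at cost $\mathcal{O}(\ell^2\log n)$ to sets $Y$ with $c(Y)<\eta$.*

*Proof.* Consider a node $Y$ with $c(Y)\geq\eta$. Some set $Q\subseteq Y$ of size at most $\ell$ touches a sample with probability at least $\eta$. Hence, for some $v\in Q$, a sample meets $N[v]$ with probability at least $\eta/\ell$. We find such a vertex by enumeration and branch on it. By (1), one of the sets $D_b$ meets a sample with probability at least $\eta/(2\ell)$. We *mark* the edge to the corresponding child.

Put $\varphi(0)=0$ and $\varphi(m)=1+\ln m$ for $m\geq1$, and define

$$\Phi(Y)=\frac{1}{|I|}\sum_{i\in I}\varphi\bigl(|\mathcal{P}_i(Y)|\bigr).$$

Then $0\leq\Phi\leq 1+\ell\ln n$, and $\Phi$ does not increase when vertices are deleted. If a nonempty family loses a fraction $f$ of its members, its value of $\varphi$ drops by at least $f$. For $f<1$ this follows from $-\ln(1-f)\geq f$, and for $f=1$ from $\varphi(m)\geq1$. Thus $\Phi$ drops by at least $\eta/(2\ell)$ along a marked edge.

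Consequently, a path from the root has at most $p=(2\ell/\eta)(1+\ell\ln n)$ marked edges. A leaf is determined by the positions of the marked edges on its path, so there are at most $(n+1)^p\leq n^{2p}$ leaves. □

**Lemma 3** *Let $s\geq2$ and $\ell$ be constants. Let $\mathcal{P}$ be a family of nonempty vertex sets of size at most $\ell$ that has no $s$ pairwise non-touching members. Every set $X$ can be reduced at cost $\mathcal{O}(\log n)$ to sets that contain no member of $\mathcal{P}$.*

*Proof.* Apply Lemma 2 to the single family $\mathcal{P}$ with $\eta=1/s^2$. If $Y$ contains a member, then among $s$ independent samples from $Y$ some two always touch. The union bound gives $c(Y)\geq 1/\binom{s}{2}>\eta$, so $Y$ is not a leaf. □

For the rest of this section we fix $k\geq2$ and $t\geq1$ and assume that **$G$ has no induced minor $\Theta_{k,t}$**. Hidden constants depend on $k$ and $t$. We first show that the vertices of any given set can be spread apart.

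**Lemma 4** *Let $Z\subseteq V(G)$ be nonempty and let $1\leq\rho=\mathcal{O}(\log n)$. Every set $X$ can be reduced at cost $\mathcal{O}(\rho^2\log n)$ to sets $Y$ such that each ball of radius $\rho$ in $G[Y]$ contains at most $|Z|/(2k)$ vertices of $Z$.*

*Proof.* Let $H$ arise from $\Theta_{k,t}$ by subdividing every edge twice, and let $H$ have $h$ vertices and $e$ edges. Put $\delta=1/(2k)$ and $\eta=\delta^h/e^2$. For $(a,b)\in Z\times Z$, let $\mathcal{P}_{(a,b)}$ consist of the connected sets of size at most $2\rho+1$ that contain $a$ and $b$. Apply Lemma 2 with $I=Z\times Z$, and let $Y$ be a leaf. Suppose that some ball $K$ of radius $\rho$ in $G[Y]$ contains more than $\delta|Z|$ vertices of $Z$.

Choose a map $f:V(H)\to Z$ uniformly at random. For each edge $xy$ of $H$, independently choose a uniform member $R_{xy}$ of $\mathcal{P}_{(f(x),f(y))}(Y)$, or the empty set if there is none. With probability greater than $\delta^h$, the image of $f$ lies in $K$, and then all sets $R_{xy}$ are nonempty. For two edges without a common end, the two sets are independent samples from $Y$, so they touch with probability less than $\eta$. By the union bound, there is an outcome in which all sets are nonempty and edges without a common end have non-touching sets.

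Fix this outcome. For a vertex $u$ of $\Theta_{k,t}$, let $Q_u$ be the union of the sets $R_{ux}$ over the edges $ux$ of $H$. The sets $Q_u$ are connected and pairwise non-touching. Suppose an edge $uv$ of $\Theta_{k,t}$ was subdivided into $u,x,y,v$. Its middle set $R_{xy}$ meets $Q_u$ and $Q_v$, and it touches no other $Q_w$ and no other middle set. For each such edge, choose a $Q_u$–$Q_v$ path inside $R_{xy}$. Then add the inner vertices of each chosen path to one of the two sets it joins. The result is a model of $\Theta_{k,t}$, a contradiction. □

Next we separate two distant connected sets. There may be exponentially many paths between them, so we cannot count them all in the potential. Instead we destroy the short ones and use the distance gained to enlarge the two sets. The enlarged sets serve only as poles of a possible theta graph in $G$. It therefore does not matter if later branching deletes some of their vertices.

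**Lemma 5** *Let $J$ be an induced subgraph of $G$, and let $A,B\subseteq V(J)$ be connected sets whose distance in $J$ exceeds $t$. Every set $X$ can be reduced at cost $\mathcal{O}(\log^2 n)$ to sets $Y$ such that no $A$–$B$ path of $J$ has all its inner vertices in $Y$.*

*Proof.* Let $w=|V(J)\setminus(A\cup B)|$. If $w=0$, there is no $A$–$B$ path and we are done. Otherwise we show how to halve $w$ at cost $\mathcal{O}(\log n)$.

Consider the $A$–$B$ bridges in $J$ with at most $2t-1$ vertices. Each has at least $t$ vertices, so by (B) no $k$ of them are pairwise non-touching. By Lemma 3 we can reduce $X$ at cost $\mathcal{O}(\log n)$ to sets that contain none of them. Let $Y$ be such a set. Let $J'$ be the component containing $A$ of the subgraph of $J$ induced by $A\cup B\cup(Y\cap V(J))$. If $J'$ does not contain $B$, we are done at this leaf. Otherwise the distance from $A$ to $B$ in $J'$ is at least $2t+1$.

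Let $d(v)$ be the distance from $A$ to $v$ in $J'$. For $i\in\{0,t,2t\}$, let $B_i$ be the vertex set of the component containing $B$ in the subgraph of $J'$ induced by $\{v\mid d(v)>i\}$. Then $B_0\supseteq B_t\supseteq B_{2t}\supseteq B$. The sets $B_0\setminus B_t$ and $B_t\setminus B_{2t}$ are disjoint subsets of $V(J)\setminus(A\cup B)$. Hence we can choose $i\in\{0,t\}$ with $|B_i\setminus B_{i+t}|\leq w/2$. Put

$$A'=V(J')\setminus B_i,\qquad B'=B_{i+t}.$$

The set $B'$ is connected by definition. The set $A'$ consists of the connected set $\{v\mid d(v)\leq i\}$ and some components of its complement in the connected graph $J'$, so $A'$ is connected too. A path from $A'$ to $B'$ enters $B_i$ at a vertex with $d=i+1$ and ends at a vertex with $d\geq i+t+1$. Thus the distance from $A'$ to $B'$ in $J'$ exceeds $t$.

We continue from $Y$ with $J',A',B'$, for which at most $w/2$ vertices lie outside $A'\cup B'$. To see that this suffices, let $Y'\subseteq Y$ and take an $A$–$B$ path of $J$ whose inner vertices lie in $Y'$. It is a path of $J'$. Since $A\subseteq A'$ and $B\subseteq B'$, it contains an $A'$–$B'$ path whose inner vertices lie in $Y'$.

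After at most $\log_2 n+1$ repetitions we have $w=0$, and the cost bound follows. □

We also need balanced separators that can be covered by few small balls. Put $r=2t+1$.

**Lemma 6** *Let $J$ be a connected induced subgraph of $G$. We can find in polynomial time a set $T\subseteq V(J)$ with $|T|\leq k$ such that $N_J^r[T]$ meets every connected subset of $V(J)$ with more than $|V(J)|/2$ vertices.*

*Proof.* Choose a root $v_0$, and let $L_i$ be the set of vertices at distance $i$ from $v_0$ in $J$. Let $i$ be the largest index for which $J[L_i\cup L_{i+1}\cup\cdots]$ has a component with more than $|V(J)|/2$ vertices. Let $K$ be the vertex set of that component, and put $S=K\cap L_i$.

No vertex of $K\setminus S$ has a neighbor outside $K$. A connected set that avoids $S$ therefore lies in $K\setminus S$ or outside $K$. In both cases it has at most $|V(J)|/2$ vertices, in the first case by the choice of $i$. So it suffices to cover $S$.

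If $i\leq t$, take $T=\{v_0\}$. Otherwise let $T$ be a maximal subset of $S$ whose vertices have pairwise distance greater than $r$ in $J$. Then $S\subseteq N_J^r[T]$. For each $s\in T$, take the $t$ vertices that follow $s$ on a shortest path to $v_0$. They lie in $L_{i-1},\dots,L_{i-t}$ and form a bridge between the connected sets $K$ and $L_0\cup\dots\cup L_{i-t-1}$. If two of these bridges touched, their vertices in $T$ would have distance at most $2t+1=r$. Hence (B) gives $|T|<k$. □

A ball may contain many vertices, and branching can break it into distant pieces, after which Lemma 6 may return a separator somewhere else. The following proof cuts off the new balls that are far from the old separator and keeps only the near ones. This confines the search to a shrinking region.

**Lemma 7** *Every set $X$ can be reduced at cost $\mathcal{O}(\log^4 n)$ to sets $Y$ such that each component of $G[Y]$ has at most $|X|/2$ vertices.*

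*Proof.* Call a subset of $X$ *large* if it is connected and has more than $|X|/2$ vertices. Any two large sets intersect, so all large subsets of a set $Y\subseteq X$ lie in one component of $G[Y]$. We stop branching at any set that has no large subset.

A *trap* for $Y$ is a triple $(J,T,\rho)$, where $J$ is an induced subgraph of $G$, $T\subseteq V(J)$ has at most $k$ vertices, and $\rho\geq0$ is an integer. We require that every large subset of $Y$ is contained in $V(J)$ and meets $N_J^r[T]$. The *zone* of the trap is $N_J^\rho[T]$. Put $R=2r+t$ and $L=\lfloor\log_2 n\rfloor+1$. Applying Lemma 6 to the large component of $G[X]$ gives a trap for $X$ with $\rho=LR$.

Suppose that $Y$ has a large subset and a trap $(J,T,\rho)$ with $\rho\geq R$. Its zone $Z$ is nonempty. One *round* consists of two steps.

(i) Apply Lemma 4 to $Y$ with $Z$ and $\rho$. At a leaf $Y'$ that still has a large subset, let $J'$ be the large component of $G[Y']$. Since $V(J')$ is a large subset of $Y$, the graph $J'$ is an induced subgraph of $J$. Let $T'$ be given by Lemma 6 for $J'$. Call $s'\in T'$ *near* if $s'\in N_J^R[T]$, and *far* otherwise. Let $T''$ be the set of near vertices.

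(ii) For each $s\in T$ and each far $s'\in T'$ in turn, apply Lemma 5 with the graph $J$ and the connected sets

$$A=N_J^r[s],\qquad B=N_{J'}^r[s'].$$

This is allowed because $B\subseteq N_J^r[s']$, so the distance from $A$ to $B$ in $J$ exceeds $R-2r=t$.

Let $Y''$ be a leaf after step (ii). We claim that $(J',T'',\rho-R)$ is a trap for $Y''$. Let $K\subseteq Y''$ be large. Then $K\subseteq V(J')$. By the old trap, $K$ meets $N_J^r[s]$ for some $s\in T$. By Lemma 6, it meets $N_{J'}^r[s']$ for some $s'\in T'$. If $s'$ were far, then $G[K]$ would contain a path of $J$ between these two balls with all its vertices in $Y''$, contrary to step (ii). So $s'$ is near, and the claim follows.

Distances in $J'$ are at least those in $J$, and hence the new zone satisfies

$$N_{J'}^{\rho-R}[T'']\subseteq N_J^{\rho}[T]=Z.$$

It is also a union of at most $k$ balls of radius at most $\rho$ in $G[Y']$. By step (i), it has at most $k\cdot|Z|/(2k)=|Z|/2$ vertices.

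After $L$ rounds the zone is empty, so there is no large subset. In each round, step (i) costs $\mathcal{O}(\log^3 n)$, and step (ii) consists of at most $k^2$ reductions of cost $\mathcal{O}(\log^2 n)$. The total cost is $\mathcal{O}(\log^4 n)$. □

**Theorem 1** *Fix $k\geq2$ and $t\geq1$. For CNF formulas whose incidence graph has $n$ vertices and no induced minor $\Theta_{k,t}$, the problems #SAT and Max-SAT can be solved in time $n^{\mathcal{O}(\log^5 n)}$.*

*Proof.* We compute $P(X)$ recursively, starting with $X=V(G)$ and using $P(\emptyset)=1$. For nonempty $X$, construct the branching tree of Lemma 7. At each leaf, make a recursive call for each component and multiply the results. Then evaluate the tree by Lemma 1(b).

Each call takes time $n^{\mathcal{O}(\log^4 n)}$ apart from its recursive calls. It makes $n^{\mathcal{O}(\log^4 n)}$ such calls, each on a set of at most half the size. The recursion depth is $\mathcal{O}(\log n)$. All polynomials $P(Y)$ have degree at most $n$ and coefficients at most $2^n$, so each arithmetic step takes polynomial time. □

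**Corollary 1** *Fix $k\geq2$ and $t\geq1$. In $n$-vertex graphs with no induced minor $\Theta_{k,t}$, one can count the independent sets, and find one of maximum weight, with $n^{\mathcal{O}(\log^5 n)}$ arithmetic operations.*

*Proof.* Lemmas 2–7 use no property of the branching other than (1), and they do not use that $G$ is bipartite. Excluding or including a vertex $v$ gives $D_0=\{v\}$ and $D_1=N[v]\cap X$, which satisfy (1). Both problems decompose over components, so the proof of Theorem 1 applies. □

## 4 The Dichotomy

We first relate theta graphs to tripods.

**Lemma 8** *A bipartite graph with an induced minor $\Theta_{3,t+1}$ contains an induced copy of $S_t$.*

*Proof.* Let $A$ and $B$ be the sets that model the poles. For each of the three paths of the theta graph, take a shortest $A$–$B$ path through the sets that model its inner vertices. This gives pairwise non-touching bridges $P_1,P_2,P_3$ with at least $t+1$ vertices each. Let $a_j$ be the end of $P_j$ next to $A$, and let $b_j$ be its other end. In the connected graph induced by $A\cup P_1\cup P_2\cup P_3$, the vertices $b_j$ have degree one.

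Let $M$ be a minimal connected induced subgraph of this graph that contains $b_1,b_2,b_3$. It contains each $P_j$. Suppose that $M$ has a cycle. Since $M$ is bipartite, it has a block with at least four vertices, none of which is a $b_j$. By minimality, each of these vertices is a cut vertex, and the part of $M$ that it separates from the block contains some $b_j$. These parts are disjoint, which is impossible.

So $M$ is a tree, and by minimality its leaves are exactly $b_1,b_2,b_3$. The vertices of $P_j\setminus\{a_j\}$ have degree at most two, so each leg of $M$ has at least $t$ vertices. □

For hardness we use two published results. Counting the independent sets, or equivalently the vertex covers, of a graph of maximum degree three is #P-hard [12]. Counting the edge covers of a 3-regular multigraph is #P-hard [3]. Here #P-hardness refers to polynomial-time Turing reductions.

**Lemma 9** *For every $g\geq3$, #SAT is #P-hard on the formulas in whose incidence graph every induced subgraph with at most $g$ vertices is a variable-centered tripod forest. The same holds with "clause-centered".*

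*Proof.* Let $\Gamma$ be an instance of one of the two problems above, with $e$ edges. We may assume that it has no isolated vertices. Let $\Gamma_j$ arise by replacing each edge of $\Gamma$ with a path of $j$ edges.

For the first statement, let $a_j$ count the vertex covers of $\Gamma_j$. This is the number of models of the monotone formula with a variable for each vertex and a clause for each edge. For the second statement, let $a_j$ count the edge covers of $\Gamma_j$. This is the number of models of the monotone formula with a variable for each edge and a clause for each vertex. For $j\geq g$, both incidence graphs are isomorphic to $\Gamma_{2j}$. Their vertices of degree three are variables in the first case and clauses in the second, so the formulas have the required form.

Index the following matrices by $\{0,1\}$:

$$M=\begin{pmatrix}0&1\\1&1\end{pmatrix},\qquad K=\begin{pmatrix}2&1\\1&1\end{pmatrix},\qquad D=\begin{pmatrix}1&0\\0&-1\end{pmatrix}.$$

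In the first case, summing over the subdividing vertices gives

$$a_j=\sum_{\sigma:V(\Gamma)\to\{0,1\}}\ \prod_{uv\in E(\Gamma)}(M^j)_{\sigma(u)\sigma(v)}.$$

In the second case we apply inclusion–exclusion to the uncovered vertices of $\Gamma_j$. A selected vertex contributes $-1$. An edge contributes $2$ if neither end is selected, and $1$ otherwise. Since $K(DK)^{j-1}=(KD)^jD$, we get

$$a_j=\sum_{\sigma:V(\Gamma)\to\{0,1\}}(-1)^{|\sigma^{-1}(1)|}\prod_{uv\in E(\Gamma)}\bigl((KD)^jD\bigr)_{\sigma(u)\sigma(v)}.$$

Both $M$ and $KD$ have the eigenvalues $\lambda=(1+\sqrt5)/2$ and $\mu=(1-\sqrt5)/2$. In both cases it follows that

$$a_j=\sum_{i=0}^{e}c_i\,(\lambda^i\mu^{e-i})^j\qquad\text{for all } j\geq1,$$

with coefficients $c_i\in\mathbb{Q}(\sqrt5)$ that do not depend on $j$. The numbers $\lambda^i\mu^{e-i}$ are distinct and nonzero. From $a_g,\dots,a_{g+e}$ we therefore obtain the $c_i$ in polynomial time by solving a Vandermonde system. This yields $a_1$. □

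**Theorem 2** *Let $\mathcal{H}$ be a fixed finite set of patterns, and consider the formulas that avoid $\mathcal{H}$.*

(a) *If $\mathcal{H}$ contains a variable-centered tripod forest and a clause-centered tripod forest, not necessarily distinct, then #SAT and Max-SAT can be solved in time $n^{\mathcal{O}(\log^5 n)}$.*

(b) *Otherwise #SAT is #P-hard.*

*Proof.* Let $g\geq3$ bound the number of vertices of each pattern in $\mathcal{H}$.

(a) Each component of a variable-centered tripod forest in $\mathcal{H}$ has a label-preserving induced copy in the tripod $S_g$ whose center is a variable. The same holds for clauses. Among any $2g$ induced copies of $S_g$, some $g$ have centers of the same kind. Hence the incidence graph has no $2g$ pairwise non-touching induced copies of $S_g$.

By Lemma 3, we can reduce its vertex set at cost $\mathcal{O}(\log n)$ to sets $Y$ that contain no induced $S_g$. By Lemma 8, each graph $G[Y]$ has no induced minor $\Theta_{3,g+1}$. We compute $P(Y)$ by running the algorithm of Theorem 1 on $G[Y]$, and then evaluate the branching tree.

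(b) If $\mathcal{H}$ contains no variable-centered tripod forest, then the formulas in the first statement of Lemma 9 avoid $\mathcal{H}$. If it contains no clause-centered one, then those in the second statement do. □

**Corollary 2** *Let $\mathcal{G}$ be a fixed finite set of graphs, and consider the formulas whose incidence graph has no induced subgraph isomorphic to a member of $\mathcal{G}$. If $\mathcal{G}$ contains a tripod forest, then #SAT and Max-SAT can be solved in time $n^{\mathcal{O}(\log^5 n)}$. Otherwise #SAT is #P-hard and SAT is NP-complete.*

*Proof.* Apply Theorem 2 to all labelings of the bipartite members of $\mathcal{G}$. Every tripod forest has both a variable-centered and a clause-centered labeling, since its components can be labeled independently. This proves all claims except the one about SAT.

For that claim we recall the subdivision argument (cf. [16]). SAT is NP-complete when each clause has at most three literals and each variable occurs at most three times [21]. Let $g$ bound the order of the graphs in $\mathcal{G}$. For each occurrence of a literal $\ell$, introduce new variables $y_1,\dots,y_g$, replace the occurrence by $y_1$, and add the clauses

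$$\{\neg y_1,y_2\},\ \dots,\ \{\neg y_{g-1},y_g\},\ \{\neg y_g,\ell\}.$$

This preserves satisfiability and subdivides every edge of the incidence graph $2g$ times. Afterwards every induced subgraph with at most $g$ vertices is a tripod forest, and so is not in $\mathcal{G}$. □

## 5 Excluding Other Planar Graphs

Excluding a planar graph as a minor bounds the treewidth, and then [19] applies. In view of Theorem 1, one might expect that excluding any planar graph as an induced minor also helps. We show that it does not, using a variant of the graphs of Pohoata [18] and Davies [7]. Tree-decompositions are defined as in [19].

**Theorem 3** *SAT is NP-complete for formulas whose incidence graph does not have the $25\times25$ grid as an induced minor.*

*Proof.* Let $F$ have variables $x_1,\dots,x_p$ and clauses $C_1,\dots,C_q$. For each $i$ introduce variables $y_{i,0},\dots,y_{i,p}$. The formula $F'$ contains the clauses $\{\neg y_{i,0}\}$ and $\{y_{i,p}\}$. For each $j$ and each literal $\ell\in\{x_j,\neg x_j\}\setminus C_i$, it also contains

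$$\{\neg\ell,\ y_{i,j-1},\ \neg y_{i,j}\}.$$

These clauses say that the sequence $y_{i,0},\dots,y_{i,p}$ starts with 0, ends with 1, and rises at position $j$ only if the value of $x_j$ satisfies $C_i$. So $F'$ is satisfiable if and only if $F$ is.

Let $G=G^*(F')$. Call the variables and clauses introduced for $C_i$ the $i$th *row*. A row induces a chain of paths and 4-cycles, and so has treewidth at most two. Suppose that the grid has a model in $G$, and let $X$ be the union of its sets. Let $j_1<\dots<j_a$ be the indices $j$ with $x_j\in X$. Put $N_b=N[x_{j_b}]\cap X$ for $1\leq b\leq a$, and $N_0=N_{a+1}=\emptyset$. The sets $N_b$ are pairwise non-touching. After deleting them from $G[X]$, each component lies in one row and has all its neighbors in $N_b\cup N_{b+1}$ for some $b$.

Form a path with the bags $N_b\cup N_{b+1}$ for $0\leq b\leq a$. For each component, take a tree-decomposition of width at most two, add the appropriate set $N_b\cup N_{b+1}$ to all its bags, and attach it to that node of the path. This is a tree-decomposition of $G[X]$ in which every bag is contained in the closed neighborhoods of at most five vertices of $X$.

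Now replace each vertex in a bag by the grid vertex whose set contains it. This gives a tree-decomposition of the grid. Since the model is induced, every bag is contained in at most five closed neighborhoods of the grid, and so has at most 25 vertices. But the $25\times25$ grid has treewidth 25, a contradiction. □

The width-based algorithms [13, 14, 19, 20] give polynomial time for their classes. Whether the quasi-polynomial bound in Theorem 2(a) can likewise be made polynomial remains open.
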